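# The value of an imperfect predictor graph in linear regression: minimax rates for every graph

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Cliques; minimax rates; prediction; semi-supervised learning; undirected graphs.

*MSC 2010:* Primary 62J05; secondary 62C20; 05C69.

*Abstract:* Graph-guided regression rests on the idea that conditional independence among predictors helps to predict an outcome. We determine how much it can help in the Gaussian linear model, with no sparsity assumption on the coefficients. The input graph is arbitrary. It may contain any number of false edges and may miss an unknown sparse set of true edges. For every such graph, and for $n$ labelled and $N\ge n$ unlabelled observations, we find the minimax prediction error up to logarithmic factors. It is governed by the sizes of the graph's near-cliques. When unlabelled data are plentiful, the number of labels required is, up to a constant factor, the logarithm of the number of near-cliques. A polynomial-time estimator attains this number up to logarithmic factors on every graph.

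*Résumé:* Nous déterminons, à des facteurs logarithmiques près, l'erreur minimax de prévision en régression gaussienne semi-supervisée pour tout graphe de prédicteurs, même imparfait. Si les données non étiquetées abondent, le nombre d'étiquettes requis est de l'ordre du logarithme du nombre de quasi-cliques du graphe.

## 1. INTRODUCTION

Predictors often come with a graph that describes their dependence, and they are often easier to collect than the outcome. An imaging archive, for instance, may hold regional brain volumes for many subjects and a cognitive score for only a few. How much can the graph contribute to predicting the score, and how much of that contribution survives when the graph is wrong?

Yu & Liu (2016) built a regression penalty from the neighbourhoods of the predictor graph. Stephenson, Ali & Darlington (2019) added a second level of sparsity to guard against false edges, giving the DSRIG model. Extensions appear in Li, Xu & Gao (2021) and He, Ali & Darlington (2026). The error bound for DSRIG requires sparse coefficients, and its Assumption (A2) requires every neighbour of a true predictor to be a true predictor. Its robustness to graph errors was demonstrated empirically. These results leave open what the graph itself is worth.

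Here we answer that question for every graph $G$ on $p$ predictors. Call a set of nodes a *$k$-near-clique* if it can be ordered so that each node is non-adjacent to at most $k$ earlier nodes. Let $\omega_k$ be the largest size of such a set, and let $\Lambda_k$ be the logarithm of the number of such sets. Let $d$ measure the sparsity of the true edges that $G$ misses. With $n$ labelled and $N\ge n$ unlabelled observations, the minimax relative prediction error is, up to logarithmic factors, $\min(1,\psi)$, where

$$
\psi=\sup_{m\ge n}\frac{\omega_{k(m)}}{m},\qquad k(m)=d+\frac{dm}{\sqrt N}+\frac{m^2}{N}. \tag{1}
$$

For large $N$ it is $\min(1,\Lambda_d/n)$ up to constants. All $p$ coefficients may be non-zero, and the graph may be dense or have hubs. For example, if the true graph is a tree and 99% of the remaining pairs are added at random as false edges, then polylogarithmically many labels still suffice.

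Section 2 describes the model and the estimator. Section 3 states the results, Section 4 evaluates them on particular graphs, and Section 5 discusses their scope. The assumptions are listed in the Appendix, and the proofs follow it.

## 2. METHODS AND MOTIVATION

Let $X\sim \mathrm{MVN}(0,\Sigma)$ in $\mathbb R^p$, let $\Omega=\Sigma^{-1}$, and let $Y=X^T\beta+\epsilon$ with independent $\epsilon\sim N(0,\sigma^2)$. Put $\theta=\beta/\sigma$. The relative prediction error of $b\in\mathbb R^p$ is

$$
\ell(b)=(b-\beta)^T\Sigma(b-\beta)/\sigma^2 .
$$

Throughout, $L=\log p$, and $\|\cdot\|$ is the Euclidean or spectral norm. Positive constants $c,C,C_0,\ldots$ depend only on the eigenvalue bound $\kappa$ in Assumption (B2). We assume that $p$ exceeds such a constant.

### 2.1. The Augmented Graph

Figure 1 of Stephenson, Ali & Darlington (2019) distinguishes the predictor graph from the *augmented graph*, which is the conditional independence graph of $(X,Y)$. The predictor block of the joint precision matrix is

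$$
K=\Omega+\theta\theta^T .
$$

Thus predictors $i$ and $j$ are adjacent in the augmented graph exactly when $K_{ij}\neq0$.

We treat the input graph $G$ as a guess at these adjacencies. Let $F$ be its complement, and let $E=\{ij\in F:K_{ij}\ne0\}$ be the unknown set of missed edges. Then

$$
\Omega_{ij}=-\theta_i\theta_j\qquad\text{for all }ij\in F\setminus E. \tag{2}
$$

Each correctly omitted edge therefore supplies an equation for the coefficients that involves only the distribution of the predictors.

A graph is *$k$-degenerate*, for real $k\ge 0$, if every non-empty subgraph has a node of degree at most $k$. Equivalently, its nodes can be ordered so that each has at most $k$ earlier neighbours. Any $u$ nodes of such a graph span at most $ku$ edges. Conversely, a graph with this last property is $2k$-degenerate.

We assume that $E$ is $d$-degenerate. This covers maximum degree $d$, forests ($d=1$), planar graphs ($d=5$) and scale-free graphs grown by attaching $d$ edges per node. False edges in $G$ are unrestricted.

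Identity (2) is well known:

- Stanghellini (1997) and Vicard (2000) used it to study identifiability of a single-factor model with a known residual graph.
- Chandrasekaran, Parrilo & Willsky (2012) and Varma et al. (2019) recover an unknown sparse graph from decompositions of this kind, under incoherence and signal strength conditions.

We impose no such conditions, and (2) may have a high-dimensional set of solutions.

In related work on unlabelled data, Blum & Mitchell (1998) and Kakade & Foster (2007) exploit two views of the predictors. Ţifrea et al. (2023) find semi-supervised minimax rates for spherical Gaussian mixtures. For sparse regression, the semi-supervised bounds of Bellec et al. (2018) still require a number of labels proportional to the number of true predictors. We know of no earlier minimax characterization for general graphs.

### 2.2. Near-Cliques

**Definition 2.1.** *For $k\ge0$, let $\mathcal C_k$ be the family of node sets $T$, including the empty set, for which the induced graph $F[T]$ is $k$-degenerate. Put $\omega_k=\max_{T\in\mathcal C_k}|T|$ and $\Lambda_k=\log|\mathcal C_k|$.*

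The members of $\mathcal C_0$ are the cliques of $G$. Each $\mathcal C_k$ contains all singletons and is closed under taking subsets, so

$$
\max(L,\ \omega_k\log 2)\le\Lambda_k\le\omega_k\log(p+1).
$$

Near-cliques are an obstacle to learning. If $\theta$ is supported on a member of $\mathcal C_d$, then $\Omega=I$ is consistent with the model, and the predictors say nothing about $\theta$. Our upper bounds show that, in the worst case, near-cliques of various orders account for all of the difficulty.

For disjoint sets $A,B$, let $e(A,B)$ be the number of $F$-edges between them.

### 2.3. Estimation by Pivot Clustering

If $N<C_0p$, return $\hat\beta=0$. Otherwise proceed in four steps.

*Step 1.* Take two disjoint unlabelled subsamples of size $N'=\lfloor N/2\rfloor$. From their design matrices, compute the unbiased precision estimates $(N'-p-1)(\mathbf X^T\mathbf X)^{-1}$. Call these $\hat\Omega$ and $\tilde\Omega$.

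*Step 2.* Let $\tau=C_1\sqrt{L/N}$. Call a symmetric matrix $\Delta$ *$\tau$-small* if

$$
\Big|\sum_{i\in A,\,j\in B,\,ij\in F}s_is_j\Delta_{ij}\Big|\le\tau\sqrt{e(A,B)(|A|+|B|)} \tag{3}
$$

for all disjoint $A,B$ and all signs $s_i=\pm1$.

Call $\theta'$ *compatible* if there are a symmetric $\Omega'$ and a $d$-degenerate $E'\subseteq F$ such that $\hat\Omega-\Omega'$ is $\tau$-small and $\Omega'_{ij}=-\theta_i'\theta_j'$ on $F\setminus E'$. Choose a compatible $\theta'$, or take $\theta'=0$ if there is none. This vector need not be close to $\pm\theta$.

*Step 3.* Let $J=\lceil\log_2p\rceil$ and $a_j=2^{-j}n^{-1/2}$. Form the levels

$$
T_0=\{i:|\theta_i'|\ge2a_0\},\qquad T_j=\{i:2a_j\le|\theta'_i|<2a_{j-1}\},\quad 1\le j\le J.
$$

Partition each level by the pivot rule of Ailon, Charikar & Newman (2008). Pick a remaining node uniformly at random as the pivot, form a cluster from it and its remaining $F$-neighbours in that level, delete the cluster, and repeat. Let $\mathcal V$ be the span of the restrictions of $\theta'$ to the clusters.

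*Step 4.* From the labelled data, compute $z=\tilde\Omega\,n^{-1}\sum_kX_kY_k$ and $\hat v=n^{-1}\sum_kY_k^2$. Given a family of subspaces $V$ with weights $w_V$, let $\hat\beta$ attain

$$
\min_V\ \min_{b\in V}\ \big\{\|z-b\|^2+C_2\hat v\,w_V/n\big\}. \tag{4}
$$

We use $V=\mathcal V+\mathbb R^S$ for $S\subseteq\{1,\dots,p\}$, where $\mathbb R^S$ denotes the vectors supported on $S$. The weights are $w_V=\dim\mathcal V+2L|S|+1$.

## 3. ESTIMATOR PROPERTIES

Assumptions (B1)–(B4) hold throughout. Let $\mathcal P(G,d)$ be the class of laws that they allow. The minimax error is

$$
\mathcal R=\inf\big\{t:\text{ some estimator has }P(\ell(\hat\beta)\le t)\ge0.9\text{ for every }P\in\mathcal P(G,d)\big\}.
$$

Estimators may be randomized and may use $G$, $d$ and $\kappa$.

### 3.1. Properties of Near-Cliques and Compatible Vectors

**Lemma 3.1.** *For $0\le j\le k$, both $\omega_k/\omega_j$ and $\Lambda_k/\Lambda_j$ are at most $3(k+1)/(j+1)$. If $F[T]$ has average degree $D$, then $|T|\le2\omega_{2D}$.*

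**Lemma 3.2.** *Let $N\ge C_0p$. There is an event $\mathcal E$, of probability at least $1-e^{-cN}$, on which $\|\hat\Omega\|\le C$. For every fixed matrix $M$ and every $t\ge1$,*

$$
P\big(\mathcal E\cap\{|\langle M,\hat\Omega-\Omega\rangle|>C\|M\|_F\sqrt{t/N}\}\big)\le2e^{-t}.
$$

*The same statements hold for $\tilde\Omega$. With probability at least $0.99$, $\hat\Omega-\Omega$ is $\tau$-small, and hence $\theta$ is compatible.*

The next lemma limits how a compatible vector can differ from the truth. Errors of magnitude lie on near-cliques, and errors of sign define sparse cuts of $F$. For $a>0$, put

$$
h(a)=4d+12d\tau/a^2+4\tau^2/a^4,
$$

and define

$$
P_a^\pm=\{i:\pm(|\theta_i|-|\theta_i'|)\ge a\},\qquad
Q_a^\pm=\{i:\min(|\theta_i|,|\theta_i'|)\ge a,\ \pm\theta_i\theta_i'>0\}.
$$

**Lemma 3.3.** *Suppose that $\hat\Omega-\Omega$ is $\tau$-small and $\theta'$ is compatible. Then, for every $a>0$:*

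*(i) $P_a^+$ and $P_a^-$ belong to $\mathcal C_{4h(a)}$;*

*(ii) $e(A,B)\le h(a)(|A|+|B|)$ for all $A\subseteq Q_a^+$ and $B\subseteq Q_a^-$.*

The pivot rule nearly respects such a cut without knowing it.

**Lemma 3.4.** *Let $T$ be the disjoint union of $Z$, $Q^+$ and $Q^-$. Suppose that $e(A,B)\le k(|A|+|B|)$ for all $A\subseteq Q^+$ and $B\subseteq Q^-$. Apply the pivot rule to $T$. Call a node misplaced unless it and its pivot both lie in $Q^+$ or both lie in $Q^-$. Then there are at most $\omega_0$ clusters, and the expected number of misplaced nodes is at most $2|Z|+CL\omega_k$.*

The last ingredient is a model selection bound in the style of Birgé & Massart (2001).

**Lemma 3.5.** *Let $N\ge C_0p$, and let the weighted family in (4) be independent of $\tilde\Omega$ and the labelled data. Suppose that $w_V\ge\max(1,\dim V)$ and $\sum_Ve^{-w_V}\le1$. Then, with probability at least $0.98$,*

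$$
\ell(\hat\beta)\le C\min_V\{\operatorname{dist}(\theta,V)^2+w_V/n\}.
$$

### 3.2. Finite Sample Minimax Bounds

Our main result covers every graph and all sample sizes $N\ge n$.

**Theorem 3.6.** *For every graph $G$, every integer $d\ge0$ and all $N\ge n\ge1$, the quantity $\psi$ in (1) satisfies*

$$
\frac{c}{\log p}\min(1,\psi)\ \le\ \mathcal R\ \le\ C\min\{1,\ \psi\log^{5/2}p\}.
$$

*The estimator of Section 2.3 attains the bound $C\psi\log^{5/2}p$. When $d=0$, the lower bound holds without the factor $1/\log p$.*

With enough unlabelled data, the logarithmic gap can be closed.

**Theorem 3.7.** *For every $G$, $d$ and $N\ge n$,*

$$
c\min\Big(1,\frac{\Lambda_d}{n}\Big)\le\mathcal R\le C\Big(\frac{\Lambda_d}{n}+p\sqrt{\frac{\log p}{N}}\Big).
$$

*In particular, $\mathcal R\asymp\min(1,\Lambda_d/n)$ whenever $N\ge(np/\Lambda_d)^2\log p$.*

Step 2 is an exhaustive search. It can be avoided at a polynomial cost in unlabelled data, and without finding or counting any cliques.

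**Theorem 3.8.** *There is a randomized estimator, computable in polynomially many arithmetic operations, such that for every $G$, $d$ and $P\in\mathcal P(G,d)$, with probability at least $0.9$,*

$$
\ell(\hat\beta)\le C\bigg\{\frac{\omega_d\log^3p}{n}+\Big(\frac{p^2\log^3p}{N}\Big)^{1/3}\bigg\}.
$$

## 4. APPLICATION TO PARTICULAR GRAPHS

Table 1 evaluates (1) for four input graphs.

TABLE 1: Up to constants, $\omega_k$ is the smaller of $p$ and the middle entry, and $\psi$ is the smaller of $p/n$ and the last entry. The final row holds with high probability, up to a factor $\log p$.

| Input graph | Near-clique size | Rate |
|---|---|---|
| No edges; any $d$ | $k+1$ | $(d+1)/n+(d+\sqrt p)/\sqrt N$ |
| One clique of size $u$ and no other edges; $d=0$ | $u+k$ | $u/n+\sqrt{p/N}$ |
| Complete $r$-partite with equal parts; $d=0$ | $r(k+1)$ | $r/n+\sqrt{rp/N}$ |
| A forest, plus each other pair independently with probability $1-q$; $d=0$ | $(k+1)/q$ | $1/(qn)+\sqrt{p/(qN)}$ |

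The first three rows follow from Definition 2.1. For the last, Chernoff's inequality and a union bound show that every set of $u\ge CL/q$ nodes spans at least $qu^2/8-u$ edges of $F$. This gives $\omega_k\le C(k+L)/q$. Lemma 3.1, applied to the full node set, gives the lower estimate.

In the first row nothing is known about the graph except its degeneracy. By Theorem 3.7, of order $\log p$ labels are then necessary and sufficient for an unknown tree, planar graph or scale-free graph with bounded $d$, given enough unlabelled data. This holds even when every predictor is a true predictor.

The other rows show that the cost of false edges depends on their arrangement. A false clique on $u$ nodes forces a need for order $u$ labels. Up to logarithms, this is the same as the cost of adding a random fraction $1-1/u$ of *all* pairs.

## 5. DISCUSSION AND FUTURE WORK

The results separate the value of a graph from the value of sparse coefficients. If $N=n$, then $\min(1,\psi)=\min(1,p/n)$ for every graph. A worst-case gain from the graph alone therefore requires a surplus of unlabelled data. With such a surplus, the number of labels needed falls from $p$ to $\Lambda_d$.

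The two kinds of structure can be combined. If $\beta$ has at most $s$ non-zero entries and $N\ge C_0p$, then Theorem 3.6 holds with $\min(s,\omega_k)$ in place of $\omega_k$. For the upper bound, require $\theta'$ to be $s$-sparse, so that every count in the proof is also $O(s)$. For the lower bound, shrink the set $T$ to at most $s$ nodes.

Several questions remain. Theorem 3.6 has a logarithmic gap, and its estimator is not efficient. The bound in Theorem 3.8 is useful only when $N\gg p^2\log^3p$, whereas nearly linear $N$ suffices statistically on sparse graphs of bounded degeneracy. We have assumed normality and bounded eigenvalues, and we have not studied numerical performance.

## APPENDIX: Assumptions

(B1) $(X,Y)$ is jointly normal with mean zero, and $\sigma^2>0$ is unknown.

(B2) $\kappa^{-1}I\preceq\Omega\preceq K\preceq\kappa I$ for a fixed $\kappa\ge2$.

(B3) The graph $E$ of missed edges is $d$-degenerate. The graph $G$ is fixed, or is computed from independent data on which we condition.

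(B4) We observe $n$ copies of $(X,Y)$ and $N\ge n$ copies of $X$, all independent.

By (B2), $\|\theta\|^2\le\kappa$ and $\ell(0)\le\kappa^2$. Also, $\ell(b)$ is within a factor $\kappa$ of $\|b-\beta\|^2/\sigma^2$.

## SUPPLEMENTARY INFORMATION

### A. Proofs of the Lemmas

*Proof of Lemma 3.1.* Order $T\in\mathcal C_k$ so that each node has at most $k$ earlier $F$-neighbours. Use $t=\lfloor k/(\lfloor j\rfloor+1)\rfloor+1$ colours, and give each node the colour that is least common among its earlier neighbours. At most $\lfloor j\rfloor$ of them share that colour. Hence $T$ is a union of $t\le3(k+1)/(j+1)$ members of $\mathcal C_j$, which gives both ratio bounds.

For the last claim, at least half of the nodes of $F[T]$ have degree at most $2D$, and these form a member of $\mathcal C_{2D}$. ∎

*Proof of Lemma 3.2.* Write

$$
\hat\Omega=\frac{N'-p-1}{N'}\,\Omega^{1/2}W^{-1}\Omega^{1/2},\qquad W=\Xi^T\Xi/N',
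$$

where $\Xi$ is an $N'\times p$ standard normal matrix. Let $\mathcal E=\{W\succeq I/4\}$. Its complement has probability at most $e^{-cN}$ (Davidson & Szarek, 2001), and $\|\hat\Omega\|\le4\kappa$ on $\mathcal E$.

The function $\varphi(x)=1/\max(x^2,1/4)$ is even and Lipschitz, and $\varphi(W^{1/2})=W^{-1}$ on $\mathcal E$. A Lipschitz function of a symmetric matrix is Lipschitz in Frobenius norm. Apply this fact to the symmetric matrix with off-diagonal blocks $\Xi/\sqrt{N'}$ and $\Xi^T/\sqrt{N'}$. It follows that

$$
\Xi\mapsto\langle\Omega^{1/2}M\Omega^{1/2},\varphi(W^{1/2})\rangle
$$

is $C\|M\|_F/\sqrt N$-Lipschitz. Gaussian concentration gives the required tail about its mean.

To control the mean, note that $\mathbb E\varphi(W^{1/2})$ is a multiple of $I$ by rotation invariance, and that $\mathbb EW^{-1}=N'(N'-p-1)^{-1}I$. Moreover,

$$
0\preceq W^{-1}-\varphi(W^{1/2})\preceq W^{-1}\mathbf 1_{\mathcal E^c},
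$$

and $(W^{-1})_{11}\sim N'/\chi^2_{N'-p+1}$ has bounded second moment. By Cauchy–Schwarz, the two multiples of $I$ differ by at most $Ce^{-cN}$. The resulting bias is at most $C\sqrt p\,e^{-cN}\|M\|_F\le C\|M\|_F/\sqrt N$.

Finally, (3) comprises at most $(4p)^u\le p^{2u}$ inequalities with $|A|+|B|=u$, each with $\|M\|_F^2=e(A,B)$. Take $t=3uL$ and sum over $u\ge2$. When $\hat\Omega-\Omega$ is $\tau$-small, (2) shows that $\theta$ is compatible. ∎

*Proof of Lemma 3.3.* The matrix $\Delta=\Omega'-\Omega$ is $2\tau$-small. Taking singletons in (3) gives $|\Delta_{ij}|\le3\tau$ on $F$. On $F\setminus(E\cup E')$ we have $\Delta_{ij}=\theta_i\theta_j-\theta_i'\theta_j'$.

Let $A,B$ be disjoint, and suppose that there are signs with

$$
s_is_j(\theta_i\theta_j-\theta_i'\theta_j')\ge a^2\qquad\text{for all }i\in A,\ j\in B. \tag{5}
$$

Put $e=e(A,B)$ and $u=|A|+|B|$. At most $2du$ of these $e$ edges lie in $E\cup E'$. Therefore

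$$
(e-2du)a^2-6du\tau\le2\tau\sqrt{eu}\le \frac{ea^2}{2}+\frac{2\tau^2u}{a^2},
$$

which rearranges to $e\le h(a)u$.

Take $s_i=\operatorname{sign}\theta_i$. Then (5) holds for $A\subseteq Q_a^+$ and $B\subseteq Q_a^-$, proving (ii).

It also holds for disjoint $A,B\subseteq P_a^+$, since there $|\theta_i\theta_j|-|\theta_i'\theta_j'|\ge a^2$. Every graph has a cut containing at least half of its edges. Hence every $U\subseteq P_a^+$ spans at most $2h(a)|U|$ edges of $F$, and $P_a^+\in\mathcal C_{4h(a)}$. Exchanging $\theta$ and $\theta'$ handles $P_a^-$. ∎

*Proof of Lemma 3.4.* No two pivots are $F$-adjacent, so there are at most $\omega_0$ clusters. Let $R$ denote the set remaining before a step. Misplaced nodes are of three kinds.

First, there are the $|Z|$ nodes of $Z$.

Second, there are nodes attached to a pivot in $Z$. Their expected number in one step is $|R|^{-1}\sum_{j\in Z\cap R}\deg_{F[R]}(j)$. A node $j$ is deleted in that step with probability $(1+\deg_{F[R]}(j))/|R|$. So this expected number is at most the expected number of nodes of $Z$ that the step deletes. Its total over all steps is at most $|Z|$.

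Third, there are nodes attached to their pivot by an edge between $Q^+$ and $Q^-$. Their expected number in one step is $2e(Q^+\cap R,Q^-\cap R)/|R|\le2k$. Once $|R|\le2\omega_k$, at most $2\omega_k$ further nodes can be misplaced.

It remains to count the steps with $|R|>2\omega_k$. Let $D$ be the average degree of $F[R]$. Lemma 3.1 gives first $2D>k$ and then

$$
|R|\le12\,\omega_k(D+1)/(k+1).
$$

The step deletes $D+1$ nodes on average. It therefore lowers the harmonic sum $H(|R|)=\sum_{i\le|R|}1/i$ by at least $(k+1)/(12\omega_k)$ in conditional expectation. Since $H(p)\le1+L$, the expected number of such steps is at most $12(1+L)\omega_k/(k+1)$. Multiplying by $2k$ completes the proof. ∎

*Proof of Lemma 3.5.* Condition on the family. Let $v=\operatorname{Var}Y$, so that $\sigma^2\le v\le C\sigma^2$. With probability at least $0.99$, both $|\hat v/v-1|\le C/\sqrt n$ and $\hat v\ge cv$.

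Given the responses, $n^{-1}\sum_kX_kY_k=(\hat v/v)\Sigma\beta+g$, where $g\sim\mathrm{MVN}(0,\hat vK^{-1}/n)$. Thus

$$
\xi:=z-\beta=(\tilde\Omega-\Omega)\Sigma\beta+(\hat v/v-1)\tilde\Omega\Sigma\beta+\tilde\Omega g .
$$

Work on the intersection of the event above with the event of Lemma 3.2 for $\tilde\Omega$. There, for each fixed unit vector $u$ and each $t\ge1$, the inequality $|u^T\xi|\le C\sigma\sqrt{t/n}$ fails with probability at most $4e^{-t}$.

Let $V_0$ attain the minimum in the statement, and let $b$ be the projection of $\beta$ onto $V_0$. The unit sphere of $V+V_0$ has a $1/2$-net with at most $5^{w_V+w_{V_0}}$ points. Take $t=10(w_V+w_{V_0})$ and apply a union bound. With overall probability at least $0.98$,

$$
\|\Pi_{V+V_0}\xi\|^2\le C\sigma^2(w_V+w_{V_0})/n\quad\text{for all }V,
$$

where $\Pi$ denotes orthogonal projection. If $\hat V$ is the selected subspace, then (4) gives

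$$
\|\hat\beta-\beta\|^2+C_2\hat vw_{\hat V}/n\le\|b-\beta\|^2+C_2\hat vw_{V_0}/n+2\xi^T(\hat\beta-b).
$$

The last term is at most $4\|\Pi_{\hat V+V_0}\xi\|^2+\frac12\|\hat\beta-\beta\|^2+\frac12\|b-\beta\|^2$. For large $C_2$, the penalty on the left absorbs the term in $w_{\hat V}$. Rearranging and dividing by $\sigma^2$ proves the lemma. ∎

### B. Proof of Theorem 3.6

**Upper bound.** The zero estimator gives $\mathcal R\le\kappa^2$. If $N<C_0p$, then taking $m=\max(n,\sqrt{pN})$ in (1) gives $\psi\ge1/C_0$, and we are done.

Otherwise, condition on $\hat\Omega$ and suppose that $\hat\Omega-\Omega$ is $\tau$-small. Put $\delta_i=\big||\theta_i|-|\theta_i'|\big|$. Apply Lemma 3.4 to $T_j$ with $Q^\pm=T_j\cap Q^\pm_{a_j}$ and $k=h(a_j)$. The remaining nodes of $T_j$ lie in $P^-_{a_j}$.

Let $y_j$ be the number of misplaced nodes in $T_j$ plus $\#\{i:\delta_i\ge a_j\}$. Lemmas 3.1, 3.3 and 3.4 give $\mathbb Ey_j\le CL\,\omega_{h(a_j)}$. For $m=\sqrt L/a_j^2\ge n$ we have $h(a_j)\le Ck(m)$, and so $\omega_{h(a_j)}\le Cm\psi$. Hence

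$$
a_j^2\,\mathbb Ey_j\le CL^{3/2}\psi,\qquad 0\le j\le J. \tag{6}
$$

Define $f\in\mathcal V$ as follows. On a cluster with pivot $l$, set $f_i=\operatorname{sign}(\theta_l\theta_l')\theta_i'$. Outside all clusters, set $f_i=0$. Then $|\theta_i-f_i|=\delta_i$ at each clustered node that is not misplaced, and $|\theta_i-f_i|\le\delta_i+2|\theta_i'|$ at every node.

Let $S$ consist of the misplaced nodes of $T_0$ and the nodes with $\delta_i\ge a_0$, so that $|S|\le y_0$. Splitting the other nodes by the dyadic sizes of $\delta_i$ and $|\theta_i'|$ gives

$$
\operatorname{dist}(\theta,\mathcal V+\mathbb R^S)^2\le\sum_{i\notin S}(\theta_i-f_i)^2\le C\sum_{j=1}^Ja_j^2y_j+Cpa_J^2 .
$$

Now $pa_J^2\le1/n\le\psi$ and $\dim\mathcal V\le(J+1)\omega_0\le(J+1)n\psi$. By (6), the subspace $V=\mathcal V+\mathbb R^S$ satisfies

$$
\mathbb E\{\operatorname{dist}(\theta,V)^2+w_V/n\}\le CL^{5/2}\psi .
$$

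By Markov's inequality, the quantity in braces is at most $20$ times this bound with probability at least $0.95$. The weights satisfy $\sum_Ve^{-w_V}\le e^{-1}(1+p^{-2})^p\le1$, so Lemma 3.5 applies. The total failure probability is at most $0.08$.

**Lower bound.** If $d\ge\sqrt N$, then $k(m)\ge m$, and so $\min(1,\omega_{k(m)}/m)=\min(1,p/m)$. Since the classes increase with $d$, we may assume that $d\le\lceil\sqrt N\rceil$.

Fix $m\ge n$, and put $\rho=m/\sqrt N$ and $a^2=c_0/m$ for a small constant $c_0$. By Lemma 3.1,

$$
\omega_{k(m)}\le9\max(\omega_d,\ \omega_{\rho^2},\ \omega_{d\rho}).
$$

We treat these three quantities in turn. In each case we choose a set $T$, shrink it if necessary to $\lfloor m\rfloor$ nodes, and set $\sigma=1$ and $\theta_i=as_i\mathbf 1\{i\in T\}$ with independent uniform signs $s_i$. Then $\|\theta\|^2\le c_0$. We always arrange that $\|\Omega-I\|\le1/4$, so (B2) holds.

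Suppose that flipping one sign changes the law of the $n+N$ predictor vectors by at most $1/20$ in total variation. Given the predictors, the laws of the responses differ by an average Kullback–Leibler divergence of at most $4na^2\le4c_0$. By Pinsker's inequality, the laws of the full data then differ by at most $1/10$.

As in Assouad's lemma, any estimator then gets each sign wrong with probability at least $0.45$. It therefore gets at least a quarter of the signs wrong with probability at least $1/4$. Each wrong sign costs at least $a^2$ in squared error. Provided that the prior puts mass at least $0.9$ on $\mathcal P(G,d)$, we obtain

$$
\mathcal R\ge c\min(1,|T|/m), \tag{7}
$$

where $|T|$ is the size before shrinking.

*The term $\omega_d$.* Take a largest $T\in\mathcal C_d$ and $\Omega=I$. Then $E=F[T]$ is $d$-degenerate, and the law of the predictors does not depend on the signs. So (7) holds with $|T|=\omega_d$.

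*The term $\omega_{\rho^2}$.* By discarding nodes of high degree, choose $T$ with $|T|\ge\omega_{\rho^2}/2$ such that $F[T]$ has maximum degree at most $4\rho^2$. Let $\Omega$ have unit diagonal, entries $-\theta_i\theta_j$ on $F[T]$, and zeros elsewhere. Then $E$ is empty and $\|\Omega-I\|\le c_0$.

A flip changes $\Omega$ by a matrix of squared Frobenius norm at most $32\rho^2a^4$. The divergence between the predictor laws is thus at most $CN\rho^2a^4=Cc_0^2$, and (7) follows. This case alone proves the claim for $d=0$.

*The term $\omega_{d\rho}$.* If $\rho<L$, then $\omega_{d\rho}\le CL\omega_d$. If $\rho\ge L$ and $d<6L$, then $\omega_{d\rho}\le C\omega_{\rho^2}$. So assume that $\rho\ge L$ and $d\ge6L$. By Lemma 3.1, and again discarding nodes of high degree, choose $T$ with $|T|\ge c\,\omega_{d\rho}/L$ such that $F[T]$ has maximum degree at most $4d\rho/L$.

We hide the signs behind a few missed edges, using the moment matching method of Lepski, Nemirovski & Spokoiny (1999). Put $b=c_1/\sqrt N$ and $r=\lceil6L\rceil$. Here $c_1$ is a small constant, and $c_0$ is chosen much smaller than $c_1$. In particular, $a^2\le b/2$.

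Bernstein's inequality states that a polynomial $\pi$ of degree at most $r$ satisfies $|\pi'(x)|\le r(b^2-x^2)^{-1/2}\max_{[-b,b]}|\pi|$ for $|x|<b$. Hence

$$
|\pi(a^2)-\pi(-a^2)|\le(3a^2r/b)\max_{[-b,b]}|\pi| .
$$

By the Hahn–Banach and Riesz theorems, there are positive measures $\nu_\pm$ on $[-b,b]$, of combined mass at most $3a^2r/b$, such that $\pi(a^2)-\pi(-a^2)=\int\pi\,d(\nu_+-\nu_-)$ for all such $\pi$. Taking $\pi=1$ shows that they have a common mass $\varepsilon\le Cc_0L/(c_1\rho)$. Thus the probability measures

$$
\mu_\pm=(\delta_{\pm a^2}+\nu_\mp)/(1+\varepsilon),
$$

where $\delta_x$ is a point mass, have the same first $r$ moments.

Independently for $ij\in F[T]$, draw $t_{ij}$ from $\mu_+$ if $s_is_j=1$ and from $\mu_-$ otherwise. Call the pair *exceptional* if the draw comes from the $\nu$ component. Let $\Omega$ have unit diagonal, entries $-t_{ij}$ on $F[T]$, and zeros elsewhere. Only exceptional pairs can belong to $E$.

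Each node meets at most $4\varepsilon d\rho/L\le d/6$ exceptional pairs on average. By Chernoff's inequality, the probability that some node meets $d$ or more is at most $p2^{-d}\le p^{-3}$. If every node meets at most $d$, then (B3) holds, and summing along rows gives $\|\Omega-I\|\le c_0+db\le1/4$. Otherwise, reset $\Omega=I$. The prior mass outside $\mathcal P(G,d)$ is at most $p^{-3}$.

A flip exchanges $\mu_+$ and $\mu_-$ on fewer than $p$ pairs. Make these exchanges one at a time. For the pair $ij$, condition on all other draws. Except with probability $p^{-3}$, they put fewer than $d$ exceptional pairs at each node, so no reset occurs. The precision matrix is then $\Omega_0-tB$, where $t=t_{ij}$, the matrix $\Omega_0$ is fixed, and $B$ has ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere.

Let $\lambda_1,\lambda_2\in[-2,2]$ be the non-zero eigenvalues of $\Omega_0^{-1}B$. The likelihood ratio of the predictors against $t=0$ is

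$$
\phi_t=\prod_{l=1}^2(1-t\lambda_l)^{(n+N)/2}\exp\Big(\frac t2\sum_{k=1}^{n+N}X_k^TBX_k\Big).
$$

This is analytic for complex $|t|\le2b$. For small $c_1$, it satisfies there

$$
\mathbb E_0|\phi_t|=\prod_{l=1}^2\Big(\frac{|1-t\lambda_l|}{1-\lambda_l\operatorname{Re}t}\Big)^{(n+N)/2}\le e^{CN|t|^2}\le2 .
$$

By Cauchy's formula, its Taylor coefficient of order $u$ has $L^1$ norm at most $2(2b)^{-u}$. The terms of order at most $r$ cancel between $\mu_+$ and $\mu_-$, so

$$
\mathbb E_0\Big|\int\phi_t\,d(\mu_+-\mu_-)(t)\Big|\le4\sum_{u>r}2^{-u}=4\cdot2^{-r}.
$$

A flip therefore changes the predictor law by at most $p(4\cdot2^{-r}+p^{-3})\le1/20$, and (7) holds with $|T|\ge c\,\omega_{d\rho}/L$. Combining the three cases and taking the supremum over $m$ proves the theorem. ∎

### C. Proof of Theorem 3.7

**Upper bound.** We may assume that $N\ge C_0p$, since otherwise the zero estimator suffices. Choose $\theta'$ as in Step 2. Put $a^2=\tau$, $k=h(a)=16d+4$ and $T=\{i:|\theta_i'|\ge2a\}$.

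Let $U$ be a union of two members of $\mathcal C_{4k}$. Call a sign vector $s$ on $T\setminus U$ *admissible* if $e(A,B)\le k(|A|+|B|)$ for all $A\subseteq s^{-1}(1)$ and $B\subseteq s^{-1}(-1)$.

A set is *shattered* if every sign pattern on it extends to an admissible vector. Every cut of every subset $W$ of a shattered set then has at most $k|W|$ edges. As in Lemma 3.3, each shattered set belongs to $\mathcal C_{4k}$. Pajor's (1985) lemma states that a family of sign vectors shatters at least as many sets as it has members. So there are at most $|\mathcal C_{4k}|$ admissible vectors for each $U$.

For each pair $(U,s)$, let $V$ be spanned by $\mathbb R^U$ and the vector with entries $s_i\theta_i'\mathbf 1\{i\in T\setminus U\}$. This gives at most $|\mathcal C_{4k}|^3$ subspaces. Use (4) with the common weight $3\Lambda_{4k}+2\omega_{4k}+1$, which is at most $C\Lambda_d$ by Lemma 3.1.

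When $\hat\Omega-\Omega$ is $\tau$-small, Lemma 3.3 shows that the family includes $U=P_a^+\cup P_a^-$ with $s_i=\operatorname{sign}(\theta_i\theta_i')$. For this choice, $|\theta_i-s_i\theta_i'|<a$ on $T\setminus U$, and $|\theta_i|<3a$ outside $T\cup U$. Hence $\operatorname{dist}(\theta,V)^2\le9p\tau$, and Lemma 3.5 gives the bound.

**Lower bound.** Let $\mathcal K$ be the set of vectors of norm at most one that are supported on a member of $\mathcal C_d$. For a standard normal vector $g$, put

$$
\gamma=\mathbb E\sup_{u\in\mathcal K}g^Tu=\mathbb E\max_{T\in\mathcal C_d}\|g_T\|.
$$

We first show that $\gamma^2\ge c\Lambda_d$. Generate a uniform $T\in\mathcal C_d$ one node at a time, and let $q_j$ be the conditional probability that $j\in T$ given the earlier decisions. Closure under subsets implies $q_j\le1/2$.

Realize each decision by including $j$ exactly when $|g_j|$ exceeds its upper $q_j$-quantile. The square of that quantile is at least $c\log(1/q_j)$, while the binary entropy of $q_j$ is at most $2q_j\log(1/q_j)$. The chain rule for entropy yields

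$$
\mathbb E\|g_T\|^2\ge c\sum_j\mathbb E\,q_j\log(1/q_j)\ge c\Lambda_d/2 .
$$

The variable $\max_T\|g_T\|$ is a $1$-Lipschitz function of $g$, so its variance is at most one. Since $\Lambda_d\ge L$ is large, $\gamma^2\ge c\Lambda_d$.

Next let $\mathcal N$ be a maximal $1/4$-separated subset of $\mathcal K$. Each $u\in\mathcal K$ is within $1/4$ of some $u'\in\mathcal N$. Splitting $u-u'$ along the support of $u$ writes it as a sum of two members of $\mathcal K/4$. Thus

$$
\gamma\le\sqrt{2\log|\mathcal N|}+\gamma/2,
$$

and so $\log|\mathcal N|\ge c\Lambda_d$.

Finally, take $\Omega=I$, $\sigma=1$ and $\theta\in\sqrt t\,\mathcal N$, where $t=c'\min(1,\Lambda_d/n)$ and $c'$ is small. These laws belong to $\mathcal P(G,d)$ and share one predictor distribution. Their parameters are $\sqrt t/4$-separated, and the pairwise divergences of the data are at most $2nt$. By Fano's inequality, every estimator has squared error at least $t/64$ with probability at least $1/4$ under one of them. ∎

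### D. Proof of Theorem 3.8

Put $\zeta=(p^2L^3/N)^{1/3}$. If $\zeta$ exceeds a small constant, return zero. Otherwise $N\ge C_0p$.

Let $\eta=2\tau$ and $t=(\eta^2/p)^{1/3}$, so that $t\ge2\eta$. By Lemma 3.2, with probability at least $0.99$,

$$
|\hat\Omega_{ij}+\theta_i\theta_j|\le\eta\quad\text{on }F\setminus E. \tag{8}
$$

For $0\le l\le J=\lceil\log_2p\rceil$, define the thresholds $t_l=t+2\eta(J-l)$ and the increasing graphs $\Gamma_l=\{ij\in F:|\hat\Omega_{ij}|\ge t_l\}$.

*The algorithm.* Start with $R=\{1,\dots,p\}$. Let $D_l$ denote the current degeneracy of $\Gamma_l[R]$, that is, the largest minimum degree of a subgraph. While $D_0>8d$, repeat the following.

1. Choose $l<J$ with $D_{l+1}\le2D_l$. Such an index exists because $D_0\ge1$ and $D_J<p$.
2. By repeatedly removing nodes of low degree, find a non-empty $U\subseteq R$ such that $\Gamma_l[U]$ has minimum degree $D_l$.
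3. Pick $j\in U$ uniformly. Its neighbours in $\Gamma_l[U]$ form a cluster. Record the restriction of column $j$ of $\hat\Omega$ to this cluster, and delete the cluster from $R$.

Let $\mathcal V$ be the span of the recorded vectors, and finish with Step 4 of Section 2.3.

*Running time.* There are at most $p$ rounds. After minimizing over $S$, problem (4) becomes the minimization of

$$
\sum_i\min\{(z_i-f_i)^2,\ 2C_2\hat vL/n\}
$$

over $f\in\mathcal V$. The clusters are disjoint, so this separates into one-variable problems. Each is piecewise quadratic with at most $2p$ breakpoints.

*Number of rounds.* Assume (8), and let $B_l=\{i:\theta_i^2\ge t_l-\eta\}$. Every edge of $\Gamma_l\setminus E$ has an endpoint in $B_l$. The set $U$ spans at least $(D_l/2-d)|U|$ such edges. Hence the round deletes at least $3D_l/8$ nodes of $B_l$ on average.

Every edge of $F[B_l]\setminus E$ belongs to $\Gamma_{l+1}$. So $F[B_l\cap R]$ is $2(D_{l+1}+d)$-degenerate, and therefore $5D_l$-degenerate. Lemma 3.1 gives

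$$
|B_l\cap R|\le18D_l\,\omega_d/(d+1).
$$

With $H$ the harmonic sum, the potential $\sum_lH(|B_l\cap R|)$ starts below $CL^2$. Each round lowers it by at least $(d+1)/(48\omega_d)$ in conditional expectation. The expected number of rounds is thus at most $CL^2\omega_d/(d+1)$.

*Approximation.* Let $S$ contain every clustered node joined to its pivot by an edge of $E$. Each round contributes at most $2d$ of these on average.

Also put into $S$ the nodes of the final set $R$ with $\theta_i^2\ge t_0+\eta$. All $F$-edges among them lie in $\Gamma_0[R]\cup E$, so they form a member of $\mathcal C_{18d}$. Altogether,

$$
\mathbb E(|S|+\dim\mathcal V)\le CL^2\omega_d .
$$

Suppose that $i\notin S$ lies in a cluster with pivot $j$. By (8), $|\theta_i\theta_j|\ge t/2$, and hence

$$
|\theta_i+\hat\Omega_{ij}/\theta_j|\le\eta/|\theta_j|\le2\eta|\theta_i|/t .
$$

Multiply each recorded vector by $-1/\theta_j$, or by zero if $\theta_j=0$, in which case its whole cluster lies in $S$. Summing these vectors shows that

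$$
\operatorname{dist}(\theta,\mathcal V+\mathbb R^S)^2\le\frac{4\kappa\eta^2}{t^2}+p(t_0+\eta)\le C\{(p\eta)^{2/3}+Lp\eta\}\le C\zeta .
$$

By Markov's inequality, the weight of this subspace is at most $CL^3\omega_d$ with probability at least $0.95$. Lemma 3.5 completes the proof. ∎
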